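\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\def\R{{\mathbb R}}
\def\1{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Counting concessions: a short proof of convergence for the kinetic model of an Eid souk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Riane and David describe bargaining on a sheep souk by a Boltzmann-type equation with losses. For bounded initial prices, and when each side concedes with positive probability, they prove that the distributions of buyers and sellers converge. In the limit, no offer exceeds an asking price, and a buyer and a seller whose prices differ have both reached their reservation prices. We give a shorter, self-contained proof of this theorem, including its estimate in the bounded Lipschitz distance. Since offers only rise and asking prices only fall, monotone test functions have monotone integrals, and this gives the convergence. The limit is then identified by counting: an agent trades at most once, and crosses a given price at most once. The same argument shows that the convergence and the description of the limit persist for finite initial measures with unbounded prices.
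\end{abstract}

\tableofcontents

\section{Introduction}

In 1874, L\'eon Walras pictured a market in which prices grope their way towards equilibrium \cite{Walras}. Scarf later showed that this \emph{t\^atonnement} can oscillate forever \cite{Scarf}, and Smale placed the dynamics of prices on his list of problems for the twenty-first century \cite{Smale}. One response has been to let agents trade before equilibrium is reached, as in the processes of Hahn and Negishi \cite{HahnNegishi} and of Uzawa \cite{Uzawa}. When the trades result from many random encounters between two agents, kinetic theory provides a natural language \cite{PareschiToscani}.

Riane and David recently applied this language to the Moroccan sheep markets which precede Eid al-Adha \cite{RD}. In their model, a buyer and a seller who meet either trade and go home, or move their prices towards each other and part. Their central result \cite[Theorem 4.3]{RD} describes the souk after a very long day. One cannot obtain this description by passing to the limit in the equation, because the outcome of a meeting is a discontinuous function of the prices. Indeed, the revised version of \cite{RD} points out that the limit need not be stationary.

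The proof given in the November 2026 version of \cite{RD} is based on dissipation. Two Lyapunov functionals yield a Cauchy estimate, and Prokhorov's theorem provides a limit. The dissipation is shown to be uniformly continuous in time, so that it tends to zero; a variant given there uses a sequence of times instead. Two continuous functions are then constructed, and shown, case by case, to lie below the discontinuous integrands of the dissipation. Finally, they are integrated against a narrowly convergent family of product measures.

A different method is familiar in opinion dynamics. G\'omez-Serrano, Graham and Le Boudec observed that, in the bounded confidence model, the integral of \emph{every} convex function decreases with time \cite[Corollary 5.1]{GGL}, and Hendrickx and Olshevsky deduced convergence in distribution from the monotonicity of all moments in a continuum model \cite{HO}. We borrow the idea of working with a whole cone of test functions. For the souk, the appropriate cone consists of monotone functions. It contains the indicators of half-planes, which count the agents crossing a given price, in the spirit of Doob's upcrossing argument \cite{Doob}.

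In this paper, we derive the theorem of Riane and David from this one cone. We need no regularity or decay of the dissipation, no continuous lower bound for it, and no limit of product measures. No statement of \cite{RD} is used in the proofs. The paper is organized as follows.

\begin{enumerate}
\item[\emph{i}.] In Section \ref{sec:model}, we recall the model.
\item[\emph{ii}.] In Section \ref{sec:exist}, we construct its solution for finite nonnegative initial measures. A device of Como and Fagnani \cite{CF} replaces the fixed point argument by which \cite{RD} obtains nonnegativity.
\item[\emph{iii}.] In Section \ref{sec:long}, we prove the convergence theorem in full, under its original assumptions: the initial prices are bounded, and each side concedes with positive probability. We recover the price bracket of \cite{RD} when the final offers and asking prices are strictly separated. We then show that the convergence and the description of the limit do not require bounded prices.
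\end{enumerate}

\section{The souk model}\label{sec:model}

\subsection{Agents and bargaining rule}

The model is that of \cite{RD}. The state of a buyer consists of an offer $x$ and a reservation price $v$, and that of a seller of an asking price $y$ and a reservation price $c$. The state spaces are
\[
\Omega_b=\{(x,v) \, , \, 0\leq x\leq v\} \quad , \quad \Omega_s=\{(y,c) \, , \, 0\leq c\leq y\} \, .
\]
A \emph{meeting} is a point $(x,v,y,c,a,b)$ of $\Theta=\Omega_b\times\Omega_s\times[0,1]^2$. The concession rates $(a,b)$ follow a fixed probability law $\Lambda$. On the whole of $\Theta$, we set
\begin{equation}\label{eq:rule}
x'=\min\big(v,\,x+a(y-x)\big) \, , \quad y'=\max\big(c,\,y-b(y-x)\big) \, , \quad \chi=\1_{\{y>x\}}\1_{\{y'>x'\}} \, .
\end{equation}
The functions $x'$ and $y'$ are continuous, with $(x',v)\in\Omega_b$ and $(y',c)\in\Omega_s$. When $\chi=1$, the agents separate, and their prices become $x'$ and $y'$. When $\chi=0$, they trade and leave; the price $P$ of the trade is $y$ if $y\leq x$, and $y'$ otherwise. Since $x\leq v$ and $c\leq y$,
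\begin{equation}\label{eq:oneway}
y>x \quad\Longrightarrow\quad x'\geq x \ \text{ and } \ y'\leq y \, .
\end{equation}
In particular, $0\leq P\leq y$.

\subsection{The kinetic equation}

The buyers and sellers present at time $t$ form measures $f(t)$ on $\Omega_b$ and $g(t)$ on $\Omega_s$, of masses $N_b(t)$ and $N_s(t)$. Meetings take place with intensity $\beta\pi_t$, where $\beta>0$ and $\pi_t=f(t)\otimes g(t)\otimes\Lambda$. For functions $\phi$ on $\Omega_b$ and $\psi$ on $\Omega_s$, the amounts lost in one meeting are
\[
\delta\phi=\phi(x,v)-\chi\,\phi(x',v) \quad , \quad \delta\psi=\psi(y,c)-\chi\,\psi(y',c) \, .
\]
The kinetic equation requires that, for all bounded continuous $\phi$ and $\psi$,
\begin{equation}\label{eq:kin}
\frac{d}{dt}\int\phi\,df(t)=-\beta\int_\Theta\delta\phi\,d\pi_t \quad , \quad \frac{d}{dt}\int\psi\,dg(t)=-\beta\int_\Theta\delta\psi\,d\pi_t \, .
\end{equation}
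Taking $\phi=\psi=1$ gives
\begin{equation}\label{eq:mass}
\frac{dN_b}{dt}=\frac{dN_s}{dt}=-\Gamma(t) \, , \qquad \text{where} \quad \Gamma(t)=\beta\int_\Theta(1-\chi)\,d\pi_t
\end{equation}
is the rate of trades. Their prices are recorded by the measure $h(t)$ on $\R_+$ given by
\begin{equation}\label{eq:h}
h(t)(A)=\beta\int_0^t\pi_s\{\chi=0,\ P\in A\}\,ds \, .
\end{equation}

\section{Existence and uniqueness}\label{sec:exist}

Let $X$ be the Banach space of pairs of finite signed Borel measures on $\Omega_b$ and $\Omega_s$, normed by the sum of the total variations $\|\cdot\|$. We use the Cauchy-Lipschitz theorem \cite{Dieudonne} in the following form. If a vector field on $X$ is Lipschitz continuous on bounded sets, then each initial point gives rise to a unique maximal forward solution, and this solution is global if it is bounded.

The next statement is \cite[Theorem 3.3]{RD}. The idea of modifying the equation outside the cone of nonnegative measures is taken from \cite[Section 3.1]{CF}.

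\begin{theorem}[Well-posedness]\label{thm:exist}
For all finite nonnegative measures $f_0$ on $\Omega_b$ and $g_0$ on $\Omega_s$, equation \eqref{eq:kin} has exactly one solution $(f,g)\in C^0(\R_+;X)$ starting from $(f_0,g_0)$. This solution is nonnegative and of class $C^1$, its masses are nonincreasing, and it satisfies \eqref{eq:kin} for all bounded Borel test functions.
\end{theorem}

\begin{proof}
Let $\mathcal Q_b^+(f,g)$ and $\mathcal Q_s^+(f,g)$ be the images of $\beta\chi\,(f\otimes g\otimes\Lambda)$ under the maps $(x',v)$ and $(y',c)$. They are bilinear in $(f,g)$, of norm at most $\beta\|f\|\,\|g\|$, and nonnegative when $f$ and $g$ are. Bounded continuous functions determine finite measures. Hence, by integration in time, a curve of $C^0(\R_+;X)$ solves \eqref{eq:kin} if and only if it is a $C^1$ solution of
\begin{equation}\label{eq:ode}
\partial_tf=\mathcal Q_b^+(f,g)-\beta\,g(\Omega_s)\,f \quad , \quad \partial_tg=\mathcal Q_s^+(f,g)-\beta\,f(\Omega_b)\,g \, .
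\end{equation}
This system can be tested against bounded Borel functions. Its right-hand side is Lipschitz continuous on bounded sets, which gives uniqueness.

For existence, replace $(f,g)$ by $(|f|,|g|)$ inside $\mathcal Q_b^+$ and $\mathcal Q_s^+$. Since $\mu\mapsto|\mu|$ is $1$-Lipschitz, the modified system has a maximal solution. With $I(t)=\beta\int_0^tg(s)(\Omega_s)\,ds$, it satisfies
\[
\partial_t\big(e^{I}f\big)=e^{I}\,\mathcal Q_b^+(|f|,|g|)\geq0 \, .
\]
Thus $f\geq0$, and likewise $g\geq0$, so that $(f,g)$ solves \eqref{eq:ode}. By \eqref{eq:mass}, the norms $\|f\|=N_b$ and $\|g\|=N_s$ do not increase, and the solution is global.
\end{proof}

\section{Long-time behaviour}\label{sec:long}

From now on, $(f,g)$ is the solution of Theorem \ref{thm:exist}. For $R>0$, we consider the compact sets $\Omega_b^R=\Omega_b\cap\{v\leq R\}$ and $\Omega_s^R=\Omega_s\cap\{y\leq R\}$. The assumptions of \cite{RD} are the following.

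\begin{assumption}\label{ass}\
\begin{enumerate}
\item[(A1)] For some $R>0$, the measure $f_0$ is carried by $\Omega_b^R$ and $g_0$ by $\Omega_s^R$.
\item[(A2)] Neither $a$ nor $b$ vanishes identically on $\supp\Lambda$.
\end{enumerate}
\end{assumption}

\subsection{Monotone test functions}

\begin{definition}[Admissible functions]
A bounded nonnegative Borel function on $\Omega_b$ is \emph{admissible} if it is nonincreasing in $x$ for each $v$. A bounded nonnegative Borel function on $\Omega_s$ is \emph{admissible} if it is nondecreasing in $y$ for each $c$.
\end{definition}

\begin{lemma}[Monotonicity]\label{lem:mono}
If $\phi$ is admissible on $\Omega_b$, then $\delta\phi\geq0$, the integral $\int\phi\,df(t)$ is nonincreasing in $t$, and
\[
\beta\int_0^{\infty}\!\!\int_\Theta\delta\phi\,d\pi_t\,dt\leq\int\phi\,df_0<\infty \, .
\]
The same is true of $g$ and of admissible functions on $\Omega_s$.
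\end{lemma}

\begin{proof}
If $\chi=0$, then $\delta\phi=\phi\geq0$. If $\chi=1$, then $x'\geq x$ by \eqref{eq:oneway}, so that $\delta\phi\geq0$ again. It remains to integrate \eqref{eq:kin} in time and to use $\int\phi\,df(t)\geq0$. For the sellers, use $y'\leq y$.
\end{proof}

For instance, $\1_{\{v>R\}}$ and $\1_{\{y>R\}}$ are admissible, so that
\begin{equation}\label{eq:tight}
f(t)\{v>R\}\leq f_0\{v>R\} \quad , \quad g(t)\{y>R\}\leq g_0\{y>R\} \, .
\end{equation}
Under (A1), $f(t)$ and $g(t)$ are therefore carried by $\Omega_b^R$ and $\Omega_s^R$. By \eqref{eq:oneway}, a separation keeps the agents in these sets, and we may take them as state spaces in \eqref{eq:kin} and in Lemma \ref{lem:mono}.

\subsection{Convergence and description of the limit}

The estimate of \cite{RD} involves the norm
\[
\|\mu\|_{BL}=\sup\Big\{\int\phi\,d\mu \, , \, \|\phi\|_\infty+\Lip(\phi)\leq1\Big\}
\]
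and the dissipations
\begin{align*}
\mathcal D_b(t)&=\beta\int_\Theta\big(\chi\,(x'-x)+(1-\chi)(v-x)\big)\,d\pi_t \, ,\\
\mathcal D_s(t)&=\beta\int_\Theta\big(\chi\,(y-y')+(1-\chi)(y-c)\big)\,d\pi_t \, .
\end{align*}
Narrow convergence means convergence against bounded continuous functions. We use two textbook facts. By the Riesz theorem \cite{Rudin}, a positive linear form on the compactly supported continuous functions on a closed subset of $\R^2$ is the integral against a nonnegative measure. By the portmanteau theorem \cite{Billingsley}, if finite nonnegative measures $\mu_t$ converge narrowly to $\mu$, then $\liminf\mu_t(U)\geq\mu(U)$ for open $U$, and $\limsup\mu_t(C)\leq\mu(C)$ for closed $C$.

\begin{theorem}[Riane and David {\cite[Theorem 4.3]{RD}}]\label{thm:main}
Suppose that Assumption \ref{ass} holds, and let $t\to\infty$.
\begin{enumerate}
\item[(i)] The measures $f(t)$ and $g(t)$ converge narrowly to finite nonnegative measures $f_\infty$ on $\Omega_b^R$ and $g_\infty$ on $\Omega_s^R$, and $h(t)$ converges in total variation to a finite nonnegative measure $h_\infty$ on $[0,R]$. The functions $\mathcal D_b+\Gamma$ and $\mathcal D_s+\Gamma$ are integrable on $\R_+$, and, for every $t\geq0$,
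\begin{equation}\label{eq:BL}
\|f(t)-f_\infty\|_{BL}\leq\int_t^\infty(\mathcal D_b+\Gamma)\,ds \quad , \quad \|g(t)-g_\infty\|_{BL}\leq\int_t^\infty(\mathcal D_s+\Gamma)\,ds \, .
\end{equation}
\item[(ii)] $N_b(t)$ and $N_s(t)$ have limits $N_b^\infty$ and $N_s^\infty$, and $N_b^\infty-N_s^\infty=N_b(0)-N_s(0)$.
\item[(iii)] When both limits are positive, any $(x,v)\in\supp f_\infty$ and $(y,c)\in\supp g_\infty$ satisfy $x\leq y$. If moreover $x<y$, then $x=v$ and $y=c$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i)} The function $W=1+v-x$ is admissible on $\Omega_b^R$, and $\beta\int_\Theta\delta W\,d\pi_t=\mathcal D_b+\Gamma$, which is thus integrable by Lemma \ref{lem:mono}. If $\|\phi\|_\infty+\Lip(\phi)\leq1$, then $W+\phi$ and $W-\phi$ are both admissible, since $W\geq1$ and $W$ has slope $-1$ in $x$. Their integrals against $f(t)$ are nonnegative and nonincreasing. Hence $\int\phi\,df(t)$ has a limit, and, for $t\leq T$,
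\[
\Big|\int\phi\,d\big(f(t)-f(T)\big)\Big|\leq\int W\,d\big(f(t)-f(T)\big)=\int_t^T(\mathcal D_b+\Gamma)\,ds \, .
\]
Lipschitz functions are dense in $C^0(\Omega_b^R)$ and the masses are bounded, so that the limit exists for every continuous $\phi$. The Riesz theorem gives $f_\infty$, and $T\to\infty$ gives \eqref{eq:BL}. For the sellers, take $W=1+y-c$.

Define $h_\infty$ by \eqref{eq:h} with $t=\infty$. It is carried by $[0,R]$ because $P\leq y$, and $\|h_\infty-h(t)\|=\int_t^\infty\Gamma\,ds$, which is finite and tends to $0$ by \eqref{eq:mass}.

\medskip
\emph{(ii)} This is immediate from \eqref{eq:mass}.

\medskip
\emph{(iii)} For $p\in\R$, consider the three open sets of meetings
\[
\{y<x\} \quad , \quad \{x<p<x'\} \quad , \quad \{y'<p<y\} \, ,
\]
and, in the same order, the admissible functions $1$, $\1_{\{x<p\}}$ and $\1_{\{y>p\}}$. On each set, the loss $\delta$ of the corresponding function equals $1$. By Lemma \ref{lem:mono}, each of these sets $O$ satisfies
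\begin{equation}\label{eq:count}
\int_0^\infty\pi_t(O)\,dt<\infty \, .
\end{equation}
Consequently, $O$ does not meet $\Sigma=\supp f_\infty\times\supp g_\infty\times\supp\Lambda$. Otherwise, it would contain an open box $U\times V\times L$ around a point of $\Sigma$, and we would have
\[
\liminf_{t\to\infty}\pi_t(O)\geq f_\infty(U)\,g_\infty(V)\,\Lambda(L)>0 \, ,
\]
contrary to \eqref{eq:count}. Since $p$ is arbitrary, every point of $\Sigma$ satisfies
\[
x\leq y \quad , \quad x'\leq x \quad , \quad y'\geq y \, .
\]
Suppose that $x<y$. By (A2), we may choose $(a,b)\in\supp\Lambda$ with $a>0$. Then $x+a(y-x)>x$, and $x'\leq x$ forces $v=x$ by \eqref{eq:rule}. Choosing instead $b>0$ forces $c=y$.
\end{proof}

Inequality \eqref{eq:count} expresses that each agent trades at most once, and crosses the price $p$ at most once. If a trade or a crossing could happen throughout a neighbourhood of a pair of surviving agents, it would go on at a rate bounded from below, and a finite population cannot sustain this.

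\begin{remark}[Touching prices]
The set $\{y\leq x\}$ also satisfies \eqref{eq:count}, but it is not open, and it may meet $\Sigma$. Take unit masses at $(x,v)=(0,2)$ and $(y,c)=(1,1)$, with $a=b=\frac12$. After $n$ meetings, a buyer offers $1-2^{-n}$. Nobody ever trades, and $f_\infty$ is the unit mass at $(1,2)$. This is the kind of non-stationary limit mentioned in the introduction, and it explains why (iii) says nothing more when $x=y$.
\end{remark}

The price bracket of \cite[Corollary 4.4]{RD} follows from the same lemma. We write $D(p)=f_0\{v\geq p\}$ and $S(p)=g_0\{c\leq p\}$ for demand and supply.

\begin{corollary}[Price bracket]\label{cor:bracket}
Suppose that Assumption \ref{ass} holds and that $N_b^\infty,N_s^\infty>0$. Let $p_-$ be the largest offer in $\supp f_\infty$ and $p_+$ the smallest asking price in $\supp g_\infty$, and suppose that $p_-<p_+$. Then $x=v\leq p_-$ on $\supp f_\infty$, and $y=c\geq p_+$ on $\supp g_\infty$. Moreover, $f(t)\{v>p_-\}$ and $g(t)\{c<p_+\}$ tend to $0$, and the traded volume satisfies
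\[
N_b(0)-N_b^\infty\geq\max\big(D(p),S(p)\big) \qquad \text{for all } p\in(p_-,p_+) \, .
\]
\end{corollary}

\begin{proof}
The first claim follows from Theorem \ref{thm:main} (iii). For $p>p_-$, the closed set $\{v\geq p\}$ is therefore negligible for $f_\infty$, and $f(t)\{v\geq p\}\to0$. Indicators depending only on $v$ are admissible, so that
\[
f(t)\{v<p\}\leq N_b(0)-D(p) \quad , \quad f(t)\{p_-<v<p\}\leq f_0\{p_-<v<p\} \, .
\]
The first inequality gives $N_b^\infty\leq N_b(0)-D(p)$. The second gives $f(t)\{v>p_-\}\to0$, since its right-hand side tends to $0$ as $p\downarrow p_-$. The sellers are treated in the same way, and $N_s(0)-N_s^\infty=N_b(0)-N_b^\infty$.
\end{proof}

\subsection{Unbounded prices}

Assumption (A1) excludes Gaussian reservation prices, such as those drawn in the simulations of \cite{RD}. The following complement covers them. It makes no claim about the estimate \eqref{eq:BL}.

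\begin{proposition}[Convergence without (A1)]\label{prop:unbounded}
Let $f_0$ and $g_0$ be any finite nonnegative measures, and suppose that (A2) holds. Then $f(t)$ and $g(t)$ converge narrowly on $\Omega_b$ and $\Omega_s$, $h(t)$ converges in total variation on $\R_+$, and statements (ii) and (iii) of Theorem \ref{thm:main} remain true.
\end{proposition}

\begin{proof}
Let $\phi$ and $\psi$ have compact support, with supremum norms and Lipschitz constants at most $1$. Choose $r>0$ such that $\phi=0$ for $x\geq r$ and $\psi=0$ for $y\geq r$. The functions
\[
1+\max(r-x,0)\pm\phi \qquad \text{and} \qquad 1+\min(y,r)\pm\psi
\]
are admissible, so that $\int\phi\,df(t)$ and $\int\psi\,dg(t)$ converge. By density and the Riesz theorem, $f(t)$ and $g(t)$ converge to finite nonnegative measures against all compactly supported continuous functions. By \eqref{eq:tight}, their masses outside the compact sets $\Omega_b^R$ and $\Omega_s^R$ tend to $0$ as $R\to\infty$, uniformly in $t$. The convergence is therefore narrow. The proofs of the convergence of $h$, of (ii) and of (iii) use no bound on the prices.
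\end{proof}

\section{Conclusion}

The convergence theorem of Riane and David follows from the fact that, on the souk, concessions are never withdrawn. This fact is recorded in Lemma \ref{lem:mono}, and the rest of the proof is a choice of test functions. The functions $W\pm\phi$ give the limit and the estimate \eqref{eq:BL}, while the indicators $1$, $\1_{\{x<p\}}$ and $\1_{\{y>p\}}$ describe the limit. Bounded prices are not needed for the convergence or for this description.

The argument does not locate the bracket with respect to the Walrasian price, and it gives no explicit rate of convergence in time. It also depends on the direction of the concessions. A souk in which a seller may raise his price after a good morning would call for another method.

\end{document}
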